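\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[margin=1.02in]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar{x}}

\title{{\Large\bf Superlinear Convergence for Almost All Data without Semismoothness: Monotone Problems, BFGS, and Joint Graphical Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for joint graphical models rely on a semismooth proximal mapping, whose generalized Jacobian is derived separately for each regularizer. We show that superlinear convergence needs no such structure once a null set of data is excluded. For every firmly nonexpansive mapping $G$ on $\R^d$ and almost every $b$ in its range, a randomized method almost surely solves $G(x)=b$ to accuracy $\eps$ with at most $(2+o(1))\log(1/\eps)/\log\log(1/\eps)$ evaluations of $G$. The constant $2$ is optimal, even for gradients of strongly convex functions and for methods that may use any local information. For strongly monotone $G$ and randomly perturbed $b$, we give a nonasymptotic version whose additive term is polynomial in the dimension and the condition number. We also prove that the unmodified BFGS method with a Wolfe line search that tries the unit step first converges R-superlinearly, at an explicit rate, for every convex function with a Lipschitz gradient and almost every linear perturbation that admits a minimizer. As an application, the joint graphical model with an arbitrary closed convex regularizer is solved superlinearly from values of its proximal mapping, for almost all covariance data for which it has a solution.
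\end{abstract}

{\small
\begin{center}
\parbox{0.95\hsize}{{\bf Keywords.}\; Superlinear Convergence, Quantitative Differentiation, BFGS Method, Oracle Complexity, Joint Graphical Model}
\end{center}
\begin{center}
\parbox{0.95\hsize}{{\bf AMS Subject Classification.}\; 90C25, 90C53, 90C60, 49J52, 65H10.}
\end{center}}

\section{Introduction}\label{sec:intro}

Let $S=(S^{(1)},\dots,S^{(K)})$ collect the empirical covariance matrices of $K$ classes of observations on $p$ variables, and let $\Z$ be the product of $K$ copies of the space of symmetric $p\times p$ matrices. Our starting point is the joint graphical model
\begin{equation}\label{model}
\min_{\Theta\in\Z}~f(\Theta)+\cP(\Theta),\qquad
f(\Theta):=\sum_{k=1}^K\Big(-\ln\det\Theta^{(k)}+\langle S^{(k)},\Theta^{(k)}\rangle\Big),
\end{equation}
where $\cP$ is a proper closed convex function. The group graphical Lasso \cite{DWW} is a standard example.

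Zhang, Zhang, Sun, and Toh \cite{ZZST} solve the group graphical Lasso by a proximal point algorithm (PPA), and treat the dual of each subproblem by a superlinearly convergent semismooth Newton method. In their section 4.4 they extend the method to positively homogeneous regularizers whose proximal mappings are computable and have an explicit generalized Jacobian. Finding this Jacobian and proving semismoothness is a new task for each regularizer; see, e.g., \cite{ZZST2,WLL}. Splitting methods need only values of the proximal mapping, but in general they converge no faster than linearly. This leads to the question studied here: \emph{does superlinear convergence require anything of the regularizer beyond convexity?}

The question has to be posed in terms of evaluations. The PPA with growing parameters \cite{Roc} and proximal Newton methods \cite{LW} can be superlinear in their outer iterations, but each such iteration solves another nonsmooth problem. We therefore count the evaluations of $G$ needed to solve
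\begin{equation}\label{eqn}
G(x)=b,\qquad\hbox{where}\quad \langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2\quad\forall\,x,y\in\R^d .
\end{equation}
Such a mapping $G$ is called firmly nonexpansive. Equations of this type cover smooth convex minimization, maximal monotone inclusions, and the Douglas--Rachford form of \eqref{model}.

In the worst case over $G$ and $b$, order $\log(1/\eps)$ evaluations are needed for accuracy $\eps$, even for smooth strongly convex problems \cite{NY}. The known superlinear rates rest on additional regularity. Generalized Newton and secant methods \cite{Kum,QS,PQS}, including their recent lazy and stochastic versions \cite{ADS,DGHS}, assume semismoothness, which holds for instance for semialgebraic Lipschitz mappings \cite{BDL}. For the BFGS method, the classical theory \cite{Pow,BN} and the explicit rates of the type $(C/n)^{n/2}$ after $n$ steps \cite{RN,JM,JJM} assume Lipschitz-type conditions on the Hessian. Griewank \cite{Gri} obtained R-superlinear convergence for uniformly convex functions whose gradient is strictly differentiable at the minimizer. Average-case results for zero finding, such as \cite{NRW}, draw the function itself from a distribution on smooth functions.

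These regularity assumptions can fail at every point. Take a measurable set $E\subset\R$ such that $E$ and its complement meet each interval in positive measure, and let $G'=(1+\mathbf 1_E)/2$. Then $G$ is both a gradient and a proximal mapping, and its Clarke Jacobian equals $[1/2,1]$ everywhere. So $G$ is nowhere semismooth and nowhere strictly differentiable.

Our goal is to find the best rate that holds for \emph{every} $G$ and \emph{almost every} $b$. Rademacher's theorem gives differentiability at the solution for almost every $b$, and it is elementary that a finite difference Newton method is then locally superlinear. Differentiability gives no rate, however. We obtain one from the principle behind Dorronsoro's theorem \cite{Dor}: at almost every point, the relative errors of affine approximation of a Lipschitz mapping are square summable over dyadic scales. Write
$$
\cL(\eps):=\frac{\log(1/\eps)}{\log\log(1/\eps)},\qquad 0<\eps\le 1/16 .
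$$
The paper makes the following contributions. All computations are assumed to be exact.

\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=4ex]
\item[1.] For every $G$ in \eqref{eqn}, almost every $b$ in its range, and every starting point, a randomized chord method almost surely needs at most $(2+o(1))\cL(\eps)$ evaluations (Theorem \ref{th-upper}). If $G$ is strongly monotone and $b$ is uniform on a cube, then for each $\eta>0$ the expected number is at most $(2+\eta)\cL(\eps)$ plus a term that is polynomial in the dimension, the condition number, and the logarithm of the inverse side length (Theorem \ref{th-uniform}). The degree of this polynomial depends on $\eta$.
\item[2.] No method based on local information improves the constant $2$, in any dimension, even when $G$ is a gradient with condition number at most $2$ (Theorem \ref{th-lower}). In particular, access to generalized Jacobians does not improve the optimal rate on this class.
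\item[3.] For every convex function with a Lipschitz gradient and almost every linear perturbation that admits a minimizer, the BFGS method with a Wolfe line search that tries the unit step first has error at most $n^{-(1-o(1))n/(3d+8)}$ after $n$ iterations (Theorem \ref{th-bfgs}). Neither strong convexity nor continuity of second derivatives is assumed.
\item[4.] For every proper closed convex $\cP$ and almost every $S$ for which \eqref{model} has a solution, $(2+o(1))\cL(\eps)$ evaluations of $\Prox_{\cP}$ almost surely suffice. For every $S$, BFGS solves the dual subproblem of \cite{ZZST} superlinearly for almost every proximal center (Theorem \ref{th-graph}).
\end{itemize}

Section \ref{sec:pre} collects preliminaries, and section \ref{sec:flat} proves the estimate on affine approximation. Section \ref{sec:alg} presents the chord method, its complexity, and the lower bound. We analyze BFGS in section \ref{sec:bfgs}, give the applications in section \ref{sec:app}, and close in section \ref{sec:end}.

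\vspace{2mm}
\noindent{\it Notation.}
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=3ex]
\item $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $|E|$ is the Lebesgue measure of a set $E$.
\item $\log$ is the binary logarithm and $\ln$ is the natural logarithm.
\item $C$ is a positive constant that may change between occurrences. It is absolute unless stated otherwise. We write $a\asymp a'$ if $a/C\le a'\le Ca$.
\item $\Z_{++}$ is the set of elements of $\Z$ with positive definite blocks, and $f=+\infty$ outside it. Inverses in $\Z$ are taken blockwise.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

\subsection{Lipschitz and firmly nonexpansive mappings}

\begin{lemma}\label{lem-sard}
Let $F:O\to\R^d$ be locally Lipschitz on an open set $O\subset\R^d$, and let $\mathcal N\subset\R^d$ be a null set. For almost every $b$, each solution of $F(x)=b$ lies outside $\mathcal N$, and $F$ is differentiable there with a nonsingular derivative.
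\end{lemma}
\begin{proof}
The mapping $F$ is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends $\{x\,|\,\det F'(x)=0\}$ to a null set. See \cite{EG} for these facts.
\end{proof}

We use the following standard properties \cite{BC}. A firmly nonexpansive mapping is monotone and $1$-Lipschitz, and $G$ is firmly nonexpansive if and only if $2G-I$ is $1$-Lipschitz. Examples are the resolvent $J_T=(I+T)^{-1}$ of a maximal monotone operator, proximal mappings, and $\nabla\varphi/L$ for a convex function $\varphi$ with an $L$-Lipschitz gradient. If $J_1$ and $J_2$ are firmly nonexpansive, then so is the Douglas--Rachford residual \cite{LM}
\begin{equation}\label{DR}
J_2-J_1\circ(2J_2-I)=\tfrac12\big(I-(2J_1-I)\circ(2J_2-I)\big).
\end{equation}

\begin{lemma}\label{lem-firm}
Let $R$ be firmly nonexpansive with $R(\bx)=0$.
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=5ex]
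\item[(a)] The iterates $x_{i+1}=x_i-R(x_i)$ satisfy $\sum_{i\ge0}\|R(x_i)\|^2\le\|x_0-\bx\|^2$.
\item[(b)] If $R'(\bx)$ exists and is nonsingular, then there is $\kappa$ such that $\|x-\bx\|\le\kappa\|R(x)\|$ whenever $\|R(x)\|$ is sufficiently small.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows by summing $\|x_{i+1}-\bx\|^2\le\|x_i-\bx\|^2-\|R(x_i)\|^2$. For (b), choose $c,\rho>0$ such that $\|R(x)\|\ge c\|x-\bx\|$ when $\|x-\bx\|\le\rho$. If $\|x-\bx\|>\rho$, put $u=(x-\bx)/\|x-\bx\|$ and $y=\bx+\rho u$. Then $\|R(x)\|\ge\langle R(x),u\rangle\ge\langle R(y),u\rangle\ge\|R(y)\|^2/\rho\ge c^2\rho$.
\end{proof}

\subsection{The proximal mapping of the loss}

For $\sigma>0$, the mapping $\Prox_{\sigma f}:\Z\to\Z_{++}$ is the inverse of $\Theta\mapsto\Theta+\sigma(S-\Theta^{-1})$. The derivative of the latter is $H\mapsto H+\sigma\Theta^{-1}H\Theta^{-1}$. The inverse function theorem gives the next statement; compare \cite[Lemma 3.1]{ZZST}.

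\begin{proposition}\label{prop-logdet}
The mapping $\Prox_{\sigma f}$ is infinitely differentiable. Its derivative at any point is self-adjoint with eigenvalues in $(0,1)$.
\end{proposition}

One evaluation of $\Prox_{\sigma f}$ takes $K$ eigenvalue decompositions \cite[section 2.2]{ZZST}.

\section{Affine approximation across scales}\label{sec:flat}

Let $F:\R^d\to\R^d$ be Lipschitz, let $\zeta$ be a standard Gaussian vector, and put $r_j:=2^{-j}$. For $x\in\R^d$, define
$$
q_j(\zeta):=\frac{F(x+r_j\zeta)-F(x)}{r_j},\qquad
A_j(x):=\E\big[q_j(\zeta)\zeta^T\big]=\E F'(x+r_j\zeta),
$$
where the last equality is Gaussian integration by parts, and
\begin{equation}\label{def-omega}
\omega_j(x)^2:=\E\|q_j(\zeta)-A_j(x)\zeta\|^2+\|A_j(x)-A_{j+1}(x)\|^2,\qquad
D(x):=\sum_{j\ge0}\omega_j(x)^2 .
\end{equation}
As a function of $F$, the quantity $\omega_j(x)$ is a seminorm that vanishes on affine mappings. Since $\zeta\mapsto A_j(x)\zeta$ is the $L^2$ projection of $q_j$ onto the linear mappings, we have
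\begin{equation}\label{omega-crude}
\omega_j(x)\le3\max_{m\in\{j,j+1\}}\big(\E\|q_m(\zeta)\|^2\big)^{1/2}.
\end{equation}

The next theorem is a Gaussian form of Dorronsoro's estimate \cite{Dor}, combined with the stopping argument of John and Nirenberg \cite{JN}. Gaussian smoothing was used for such estimates by Hyt\"onen and Naor \cite{HN}. We prove the form that we need, with polynomial dependence on $d$.

\begin{theorem}\label{th-dor}
Let $F$ be $1$-Lipschitz and let $Q_0$ be a unit cube. Then, with $c_d=Cd^7$,
$$
|\{x\in Q_0\,|\,D(x)>4c_d\,i\}|\le2^{-i},\qquad i=0,1,\dots.
$$
\end{theorem}
\begin{proof}
First consider any Lipschitz mapping $F$ with compact support. With $t=r_j\|\xi\|$, the Fourier transform in $x$ of $q_j(\zeta)-A_j(x)\zeta$ is
$$
r_j^{-1}\big(e^{{\rm i}r_j\langle\xi,\zeta\rangle}-1-{\rm i}r_j\langle\xi,\zeta\rangle e^{-t^2/2}\big)\widehat F(\xi).
$$
By Plancherel's theorem, $\int\omega_j^2=\int\mu(r_j\|\xi\|)\|\xi\|^2\|\widehat F(\xi)\|^2\,d\xi$, where
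$$
\mu(t)=\frac{2-2e^{-t^2/2}-t^2e^{-t^2}}{t^2}+\big(e^{-t^2/8}-e^{-t^2/2}\big)^2\le C\min\{t^2,t^{-2}\}.
$$
Summing over $j$ gives
\begin{equation}\label{planch}
\int D\le C\int\|F'\|^2 .
\end{equation}

Now let $F$ be $1$-Lipschitz and let $Q$ be a cube of side $r_m$, $m\ge0$. Subtract a constant so that $F$ vanishes at the center of $Q$, and put $\chi(z)=\min\{1,(2-d\,{\rm dist}(z,Q)/r_m)_+\}$. The mapping $\chi F$ is $4d^{3/2}$-Lipschitz, and its support has measure at most $(1+4/d)^d|Q|\le e^4|Q|$. So the right side of \eqref{planch} for $\chi F$ is at most $Cd^4|Q|$. The mapping $F_2=(1-\chi)F$ is $5d^{3/2}$-Lipschitz and vanishes within distance $r_m/d$ of $Q$. Hence $\|F_2(x+z)\|\le5d^{5/2}\|z\|^2/r_m$ for $x\in Q$, and \eqref{omega-crude} bounds $\omega_j(x)$ for $F_2$ by $Cd^{7/2}2^{m-j}$. Adding the two parts, we obtain
\begin{equation}\label{carleson}
\frac1{|Q|}\int_Q\sum_{j\ge m}\omega_j^2\le c_d .
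\end{equation}

Applying \eqref{omega-crude} to $F$ and to $F(\cdot+x'-x)-F$ gives $\omega_j\le3\sqrt d$ and $|\omega_j(x)-\omega_j(x')|\le12\cdot2^j\|x-x'\|$. Put $D_m=\sum_{0\le j<m}\omega_j^2$. We may assume $c_d\ge72d$. Then $D_{m+1}-D_m\le c_d$, and $D_m$ oscillates by at most $c_d$ on any cube of side $r_m$.

Fix $t\ge0$ and select the maximal dyadic subcubes $Q$ of $Q_0$ with $\inf_QD_m>t$, where $r_m$ is the side of $Q$. They lie in $\{D>t\}$ and cover $\{D>t+c_d\}\cap Q_0$. Since $D_0=0$, each has a parent, on which $\inf D_{m-1}\le t$. Hence $D_m\le t+2c_d$ on $Q$. By \eqref{carleson}, the inequality $D>t+4c_d$ holds on at most half of $Q$. Thus, within $Q_0$, we have $|\{D>t+4c_d\}|\le\frac12|\{D>t\}|$, and the theorem follows by induction.
\end{proof}

We call $x$ a \emph{flat point} of $F$ if $F$ is differentiable at $x$ and $D(x)<\infty$. At such a point, $A_j(x)\to F'(x)$ by dominated convergence. We call $\bx$ a \emph{regular zero} if it is a flat point, $F(\bx)=0$, and $F'(\bx)$ is nonsingular. Theorem \ref{th-dor} and Lemma \ref{lem-sard} give the following.

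\begin{corollary}\label{cor-generic}
Let $G:\R^d\to\R^d$ be Lipschitz. Almost every point is a flat point of $G$. For almost every $b$, each zero of $G-b$ is regular.
\end{corollary}

\begin{lemma}\label{lem-flat}
Let $F$ be $L$-Lipschitz, fix $x$, and put $e_j(z):=F(z)-F(x)-A_j(x)(z-x)$.
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=5ex]
\item[(a)] If $\|y-x\|\le2r_j$, then $\E\|e_j(y+r_j\zeta)\|\le8r_j\omega_j(x)$.
\item[(b)] If $\|z-x\|\le Mr_j$, then $\|e_j(z)\|\le Cr_j\,\omega_j(x)^{2/(d+2)}$, where $C$ depends on $d$, $L$, and $M$.
\item[(c)] Let $x$ be a flat point of $F$, and let $\Phi:\R^d\times\R^d\to\R^d$ be Lipschitz and twice continuously differentiable. Then $x$ is a flat point of $z\mapsto\Phi(z,F(z))$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The density of $y+r_j\zeta$ with respect to the law of $x+r_j\zeta$ has $L^2$ norm $\exp(\|y-x\|^2/(2r_j^2))\le e^2<8$. Apply the Cauchy--Schwarz inequality.

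(b) The mapping $e_j$ is $2L$-Lipschitz. If $\|e_j(z)\|=\theta r_j$, then $\theta\le2LM$, and $\|e_j\|\ge\theta r_j/2$ on the ball of radius $\theta r_j/(4L)$ about $z$. This ball contains $x+r_j\zeta$ with probability at least $\theta^d/C$. Hence $\omega_j(x)^2\ge\theta^{d+2}/C$.

(c) The composition is the sum of an affine mapping, a fixed matrix times $F$, and a remainder of norm $O(\|z-x\|^2)$ on all of $\R^d$. By \eqref{omega-crude}, the remainder contributes $O(2^{-j})$ to $\omega_j(x)$. Differentiability follows from the chain rule.
\end{proof}

\section{A randomized chord method}\label{sec:alg}

Let $R$ be firmly nonexpansive and have a zero; for \eqref{eqn} we take $R=G-b$. Algorithm \ref{alg} forms a finite difference Jacobian and reuses it for many steps, as in the methods of Shamanskii \cite{Sha} and Brent \cite{Bre}. Each evaluation point in these steps is displaced at random by about the size of the predicted error. This lets us use the mean square bound in Lemma \ref{lem-flat}(a), which has a better exponent than the uniform bound in part (b).

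Given an integer $w_0\ge2$, define
\begin{equation}\label{param}
w_\ell:=w_0\lceil\log\ell\rceil,\qquad h_\ell:=\big\lfloor\log\big(\sqrt\ell/w_\ell^{13}\big)\big\rfloor,\qquad\ell\ge2 .
\end{equation}
The \emph{level} of a point $x$ is the integer $\ell$ with $2^{-\ell-1}<\|R(x)\|\le2^{-\ell}$.

\begin{algorithm}[H]
\caption{Randomized Chord Method.}\label{alg}
\vspace{1mm}
Input $x\in\R^d$ and $w_0\ge2$. Iterate $x\leftarrow x-R(x)$ until $\|R(x)\|\le1/4$. Then repeat the following round while $R(x)\ne0$.
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=9ex]
\item[{\sf Step 1.}] (Parameters) Let $\ell$ be the level of $x$. Set $w=w_\ell$, $h=h_\ell$, and $j=\ell-\lceil\log w\rceil$. If $h<2$, go to Step 5.
\item[{\sf Step 2.}] (Jacobian) Draw $z=x+r_j\zeta$. Let $B$ have the columns $(R(z+r_j\mathbf e_a)-R(z))/r_j$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis.
\item[{\sf Step 3.}] (Chord steps) Set $y_0=x$. For $i=0,\dots,w-1$, draw a new standard Gaussian vector $\zeta_i$ and set
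$$
z_i=y_i+r_{j+ih}\,\zeta_i,\qquad y_{i+1}=z_i-B^{\dagger}R(z_i),
$$
where $B^\dagger$ is the pseudoinverse of $B$.
\item[{\sf Step 4.}] (Test) If $\|R(y_w)\|\le r_{j+wh}$, the round \emph{succeeds}: set $x\leftarrow y_w$ and start the next round. Otherwise it \emph{fails}.
\item[{\sf Step 5.}] (Safeguard) Iterate $x\leftarrow x-R(x)$ until $\|R(x)\|\le2^{-\ell-1}$.
\end{itemize}
\end{algorithm}

By Lemma \ref{lem-firm}(a), each round is finite and raises the level. A successful round costs $w+d+2$ evaluations and raises the level by at least $wh-\lceil\log w\rceil\ge w(h-1)$. Let $N(\eps)$ be the number of evaluations made until the current point satisfies $\|R(x)\|\le\eps$.

\subsection{Analysis of one round}

Let $\bx$ be a regular zero of $R$, and write $A_m$, $\omega_m$, $e_m$, and $D$ for the quantities of section \ref{sec:flat} at $\bx$. By Lemma \ref{lem-firm}(b) and $A_m\to R'(\bx)$, there are $\kappa\ge1$ and $\ell_0\ge2$ such that
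\begin{equation}\label{local}
\begin{array}{l}
\|x-\bx\|\le\kappa\|R(x)\|\quad\hbox{whenever }\|R(x)\|\le2^{-\ell_0},\\[1.5mm]
\|A_m^{-1}\|_2\le\kappa\quad\hbox{for }m\ge\ell_0/2,\qquad w_{\ell_0}\ge\max\{\kappa,d\}.
\end{array}
\end{equation}

\begin{proposition}\label{prop-round}
A round that starts at a level $\ell\ge\ell_0$ costs at most $6w_\ell^2$ evaluations. If $h_\ell\ge2$, then, conditionally on the past, it fails with probability at most
$$
Cw_\ell^4\,2^{h_\ell}\,\Xi_\ell,\qquad\hbox{where}\quad\Xi_\ell:=\sum_{|m-\ell|\le w_\ell^2}\omega_m .
$$
\end{proposition}
\begin{proof}
We have $\|x-\bx\|\le\kappa2^{-\ell}\le r_j$. By Lemma \ref{lem-firm}(a), Step 5 takes at most $4\kappa^2$ evaluations. So the cost is at most $w+d+2+4\kappa^2\le6w^2$.

Let $h\ge2$. By \eqref{param}, $h\le w$ and $w^2\le\ell/2$. Hence all the indices $j,\dots,j+wh$ occur in $\Xi_\ell$ and are at least $\ell_0/2$. Put $\delta=\|B-A_j\|+\Xi_\ell$. The columns of $B-A_j$ are $(e_j(z+r_j\mathbf e_a)-e_j(z))/r_j$, so Lemma \ref{lem-flat}(a) gives $\E\delta\le17d\,\Xi_\ell$. By \eqref{def-omega}, $\|B-A_m\|\le\delta$ for $j\le m\le j+wh$.

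Condition on $B$ and suppose that $\delta\le1/(2\kappa)$, so that $\|B^{-1}\|_2\le2\kappa$. With $m=j+ih$,
$$
y_{i+1}-\bx=B^{-1}\big((B-A_m)(z_i-\bx)-e_m(z_i)\big).
$$
If $\|y_i-\bx\|\le r_m$, then Lemma \ref{lem-flat}(a) bounds the conditional expectation of $\|y_{i+1}-\bx\|$ by
$$
2\kappa\big((1+\sqrt d)\delta+8\omega_m\big)r_m\le20\kappa d\,\delta\,r_m .
$$
By Markov's inequality, $\|y_{i+1}-\bx\|>r_{m+h}$ then has conditional probability at most $20\kappa d\,\delta\,2^h$. If this happens for no $i<w$, then $\|R(y_w)\|\le\|y_w-\bx\|\le r_{j+wh}$ and the round succeeds. Given $B$, the failure probability is therefore at most $20\kappa dw\,\delta\,2^h$. This bound exceeds $1$ when $\delta>1/(2\kappa)$, so it holds for every $B$. Take expectations and use $\kappa,d\le w$.
\end{proof}

\subsection{The number of evaluations}

\begin{theorem}\label{th-upper}
Let $R$ be firmly nonexpansive with a regular zero. For every starting point and every $w_0\ge2$, Algorithm \ref{alg} satisfies
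$$
\limsup_{\eps\downarrow0}\frac{N(\eps)}{\cL(\eps)}\le2\qquad\hbox{almost surely}.
$$
In particular, this holds for $R=G-b$, for every firmly nonexpansive $G$ and almost every $b$ in its range.
\end{theorem}
\begin{proof}
Let $Z_s$ be the total cost of the failed rounds that start at levels $\ell\ge\ell_0$ with $2^{s-1}<\ell\le2^s$. In this range $w_\ell=w:=w_0s$ and $2^{h_\ell}\le2^{s/2}w^{-13}$. At most one round starts at each level, and each $\omega_m$ occurs in at most $3w^2$ of the sums $\Xi_\ell$. Proposition \ref{prop-round} and the Cauchy--Schwarz inequality give
\begin{equation}\label{fail-cost}
\E Z_s\le Cw^6\cdot2^{s/2}w^{-13}\cdot w^2\sum_{m=1}^{2^{s+1}}\omega_m\le\frac{C\,2^s\sqrt D}{(w_0s)^5}.
\end{equation}
Hence $\sum_ss2^{-s}Z_s$ has finite expectation, and $Z_s=o(2^s/s)$ almost surely.

Fix $\eta\in(0,1/4)$, put $\Lambda=\lceil\log(1/\eps)\rceil$, and suppose that
\begin{equation}\label{large}
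4w_\Lambda^{13}\le\Lambda^{\eta/2}.
\end{equation}
Only rounds that start below level $\Lambda$ contribute to $N(\eps)$. Let $N_0<\infty$ be the cost of reaching a level of at least $\ell_0$. The rounds with $\ell_0\le\ell<\Lambda^{1-\eta}$ cost at most $6w_\Lambda^2\Lambda^{1-\eta}\le6\Lambda^{1-\eta/2}$. For $\Lambda^{1-\eta}\le\ell<\Lambda$, condition \eqref{large} gives $h_\ell-1\ge(\frac12-\eta)\log\Lambda$. In particular $h_\ell\ge2$, so each of these rounds succeeds or fails. The guaranteed increases $w_\ell(h_\ell-1)$ of the successful ones add up to at most $\Lambda+w_\Lambda^2$. Comparing the cost $w_\ell+d+2$ with this increase, we obtain
\begin{equation}\label{count}
N(\eps)\le N_0+6\Lambda^{1-\eta/2}+\sum_{s\le\lceil\log\Lambda\rceil}Z_s
+\Big(1+\frac{d+2}{(1-\eta)w_0\log\Lambda}\Big)\frac{\Lambda+w_\Lambda^2}{(\frac12-\eta)\log\Lambda}.
\end{equation}
Condition \eqref{large} holds for all large $\Lambda$, and the first three terms are $o(\Lambda/\log\Lambda)$ almost surely. Let $\eps\downarrow0$ and then $\eta\downarrow0$. The last assertion follows from Corollary \ref{cor-generic}.
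\end{proof}

By \eqref{local}, the same bound holds if accuracy is measured by $\|x-\bx\|$. The speed at which the limit is approached may depend on $G$ and $b$. Under strong monotonicity we get a bound that is uniform in $G$, in the setting of smoothed analysis \cite{ST}.

\begin{theorem}\label{th-uniform}
Let $G$ be firmly nonexpansive and strongly monotone with modulus $1/\kappa$. Let $b$ be uniformly distributed on a cube of side $\tau\le1$. Run Algorithm \ref{alg} on $R=G-b$ with $w_0=\lceil d+\kappa+\log(1/\tau)\rceil$, from a point with $\|R(x)\|\le1$. Then, for all $\eta\in(0,1)$ and $\eps\le1/16$,
$$
\E N(\eps)\le(2+\eta)\,\cL(\eps)+C_\eta\,w_0^{C/\eta},
$$
where $C_\eta$ depends only on $\eta$.
\end{theorem}
\begin{proof}
Strong monotonicity gives a unique solution $\bx$ for each $b$, the error bound in \eqref{local} for all $x$, and $\langle A_mu,u\rangle\ge\|u\|^2/\kappa$ for all $m$. So \eqref{local} holds with $\ell_0=2$, and $N_0\le1+16\kappa^2$ by Lemma \ref{lem-firm}(a).

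Since $G$ is $1$-Lipschitz, $\PP(\bx\in E)\le\tau^{-d}|G(E)|\le\tau^{-d}|E|$. Moreover, $\bx$ ranges over a set of diameter at most $\kappa\sqrt d$, which is covered by $(2\kappa\sqrt d)^d$ unit cubes. Theorem \ref{th-dor} yields $\PP(D>4c_di)\le(2\kappa\sqrt d/\tau)^d2^{-i}$. Therefore
$$
\E D\le Cd^8\log(2\kappa\sqrt d/\tau)\le Cw_0^9,
$$
and \eqref{fail-cost} gives $\E Z_s\le C2^s/s^5$, where the expectation now includes $b$.

Let $\eta<1/4$. If $\Lambda\ge C_\eta w_0^{52/\eta}$ with $C_\eta$ large enough, then \eqref{large} holds, and \eqref{count} gives $\E N(\eps)\le1+16\kappa^2+(2+C\eta)\cL(\eps)$. For smaller $\Lambda$, Proposition \ref{prop-round} gives $N(\eps)\le N_0+6w_\Lambda^2\Lambda\le C_\eta w_0^{C/\eta}$. Rescaling $\eta$ finishes the proof.
\end{proof}

\subsection{Optimality of the constant}

Let $\mathcal F$ be the class of functions on $\R^d$ that are strongly convex with modulus $1/2$ and have a $1$-Lipschitz gradient. An oracle is \emph{local} \cite{NY} if it gives the same answer at $x$ for any two functions that agree near $x$. It may return the value, the gradient, and the entire Clarke Jacobian of the gradient, for example. A \emph{local method} knows $b$ and chooses each query point measurably from $b$, the previous answers, and a random seed. For such a method, $N(\eps)$ is the index of the first query $x$ with $\|\nabla\varphi(x)-b\|\le\eps$. An output that has not been queried can be counted as one more query.

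\begin{theorem}\label{th-lower}
Let $d\ge1$ and $\delta\in(0,1)$, and let $b$ be uniformly distributed on $[0,3/4]^d$.
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=5ex]
\item[(a)] For every local method there is $\varphi\in\mathcal F$ such that $\liminf_{\eps\downarrow0}N(\eps)/\cL(\eps)\ge2$ with probability at least $1-\delta$.
\item[(b)] There is $\eps_0>0$, depending only on $\delta$, such that for every $\eps\le\eps_0$ and every local method there is $\varphi\in\mathcal F$ with $\E N(\eps)\ge(2-\delta)\cL(\eps)$.
\end{itemize}
\end{theorem}
\begin{proof}
We construct a random $\varphi$ for $d=1$ and prove both bounds on average over $\varphi$, which suffices by Fubini's theorem. For $d>1$, add $\frac38\sum_{a\ge2}x_a^2$ and apply the argument to the first coordinates of the queries.

\emph{The function.} Let $\psi$ be the continuously differentiable function that vanishes outside $[0,1]$ and has second derivative $1,-1,-1,1$ on the four quarters of $[0,1]$. Then $|\psi'(u)|={\rm dist}(u,\{0,\frac12,1\})$ on $[0,1]$. For a small $a\in(0,1/8]$ and $j\ge1$, put
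$$
a_j=\frac{a}{\sqrt j\,\log(j+1)},\qquad M_j=4\big\lceil\sqrt j\,\log^5(j+1)\big\rceil,\qquad\rho_j=\frac1{M_1\cdots M_{j-1}}.
$$
The interval $[0,1]$ has generation $1$. Each interval of generation $j$ is divided into $M_j$ equal closed intervals of generation $j+1$. For an interval $I=[c,c+\rho_j]$ of generation $j$, let $\psi_I(u)=a_j\rho_j^2\psi((u-c)/\rho_j)$. Let the coefficients $\xi_I$ be independent and uniform on $[-1,1]$.

The sum $m_I=\sum_{I'\supsetneq I}\xi_{I'}\psi_{I'}''$ is constant in the interior of $I$. Call $I$ \emph{active} if $|m_{I'}|\le1/8$ for all $I'\supseteq I$, and set
$$
\varphi(u)=\tfrac38u^2+\sum_{I\ {\rm active}}\xi_I\psi_I(u).
$$
Let $\varphi_j$ be the same expression with only the generations below $j$. Then $\frac12\le\varphi_j''\le1$ almost everywhere and $\varphi_j\to\varphi$ in $C^1$, so $\varphi\in\mathcal F$.

Given $\varphi$, the solution $\bx$ of $\varphi'(\bx)=b$ has density at most $4/3$ on $[0,1]$. Let $I_j$ be the almost surely unique interval of generation $j$ that contains $\bx$. Since $\varphi'=\varphi_j'$ at the endpoints of all intervals of generation $j$, the interval $I_j$ is determined by $b$ and the coefficients of earlier generations. Let $U$ be the event that every $I_j$ is active. Along the intervals that contain a fixed point other than an endpoint, the numbers $m_I$ are partial sums of independent centered variables. Kolmogorov's inequality and the density bound give $\PP(U^c)\le C\sum_ja_j^2$. Choose $a$ so that this is at most $\delta/4$.

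\emph{A query rarely gains two generations.} Let $n_j\le\infty$ be the index of the first query in $I_j$, so that $n_1\le n_2\le\cdots$. Let $E_j$ be the event that $I_j$ is active and $n_j=n_{j+1}<\infty$.

Fix a possible value $I=[c,c+\rho_j]$ of $I_j$. Condition on $b$, the seed, and all coefficients except those of $I$ and its subintervals. These data decide whether $I_j=I$ and whether $I$ is active, and they determine $\varphi$ outside $I$. By locality, they also determine the first query $u$ in $I$, if there is one. The coefficient $\xi_I$ is still uniform. On $E_j\cap\{I_j=I\}$, both $b$ and $\varphi_{j+1}'(u)$ lie in $\varphi_{j+1}'(I_{j+1})$, so
$$
\big|\varphi_j'(u)+\xi_Ia_j\rho_j\psi'\big((u-c)/\rho_j\big)-b\big|\le\rho_{j+1}.
$$
If $|\psi'((u-c)/\rho_j)|\ge\theta$, this inequality has conditional probability at most $1/(M_ja_j\theta)$. Otherwise $E_j$ forces $\bx$ to lie within $(\theta+1/M_j)\rho_j$ of a multiple of $\rho_j/2$, an event of unconditional probability at most $6(\theta+1/M_j)$. Taking $\theta=\log^{-2}(j+1)$, we get
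\begin{equation}\label{lucky}
\PP(E_j)\le\frac{C}{a\log^2(j+1)}.
\end{equation}

\emph{Conclusion.} Let $V_J$ be the event that $\bx$ is at distance more than $\rho_J/J^2$ from the endpoints of $I_J$. Then $\PP(V_J^c)\le3/J^2$. On $V_J$, every $u\notin I_J$ satisfies $|\varphi'(u)-b|>\rho_J/(2J^2)$. Let $J=J(\eps)$ be the largest integer with $\rho_J/(2J^2)\ge\eps$. Since $\log(1/\rho_J)=(\frac12+o(1))J\log J$, we have $J=(2+o(1))\cL(\eps)$. On $U\cap V_J$,
$$
N(\eps)\ge n_J\ge J-\sum_{j<J}\mathbf 1_{E_j}.
$$
Taking expectations and using \eqref{lucky} proves (b), because no error term depends on the method. By \eqref{lucky}, the series $\sum_j\mathbf 1_{E_j}/j$ converges almost surely, so $\sum_{j<J}\mathbf 1_{E_j}=o(J)$ by Kronecker's lemma. By the Borel--Cantelli lemma, $V_J$ almost surely holds for all large $J$. This proves (a).
\end{proof}

\section{Superlinear convergence of the BFGS method}\label{sec:bfgs}

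Let $\varphi$ be convex and differentiable, and write $g_i=\nabla\varphi(x_i)$. Starting from $x_0$ and $B_0\succ0$, the BFGS method sets $u_i=-B_i^{-1}g_i$, $s_i=\alpha_iu_i$, $x_{i+1}=x_i+s_i$, $y_i=g_{i+1}-g_i$, and
$$
B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{\langle s_i,B_is_i\rangle}+\frac{y_iy_i^T}{\langle y_i,s_i\rangle}.
$$
For fixed $0<c_1<1/2$ and $c_1<c_2<1$, the step size $\alpha_i>0$ satisfies the Wolfe conditions
\begin{equation}\label{wolfe}
\varphi(x_{i+1})\le\varphi(x_i)+c_1\langle g_i,s_i\rangle,\qquad\langle g_{i+1},s_i\rangle\ge c_2\langle g_i,s_i\rangle,
\end{equation}
and $\alpha_i=1$ whenever this value satisfies them.

\begin{theorem}\label{th-bfgs}
Let $\varphi$ be convex with a Lipschitz gradient that has a regular zero $\bx$. For every $x_0$ and $B_0\succ0$, the BFGS method either terminates at $\bx$ or satisfies
$$
\limsup_{n\to\infty}\frac{\log\|x_n-\bx\|}{n\log n}\le-\frac1{3d+8}.
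$$
In particular, for every convex $\varphi_0$ with a Lipschitz gradient, this holds for $\varphi=\varphi_0-\langle b,\cdot\rangle$ and almost every $b$ for which $\varphi$ has a minimizer.
\end{theorem}

No rate is available for the convergence of the matrices $A_j(\bx)$, so we compare $B_i$ with the matrix $A_j(\bx)$ of the current scale. The potential of Byrd and Nocedal \cite{BN} is not suited to this, because its sensitivity to the reference matrix grows with $\|B_i\|$. We use instead the S-divergence \cite{Sra}
$$
\Psi(A,B):=\ln\det\frac{A+B}2-\frac12\ln\det A-\frac12\ln\det B\ \ge0,\qquad A,B\succ0 .
$$
It is invariant under congruence. Its gradient in $A$ is $(A+B)^{-1}-\frac12A^{-1}$, which is bounded uniformly in $B$ when $A^{-1}$ is bounded. The next lemma describes one update when $A=I$.

\begin{lemma}\label{lem-update}
Let $B\succ0$ and $\langle y,s\rangle>0$, and let $B_+$ be the BFGS update of $B$. With $\hat s=s/\|s\|$, put
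$$
v=\langle\hat s,B\hat s\rangle,\qquad\gamma=\langle\hat s,B(I+B)^{-1}\hat s\rangle,\qquad\Delta=-\ln(2\gamma/\sqrt v).
$$
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=5ex]
\item[(a)] We have $\Delta\ge0$ and $I+B_+\succeq(\gamma/v)(I+B)$.
\item[(b)] If $\|y-s\|\le\theta\|s\|$ with $\theta\le1/2$, then $\Psi(I,B_+)-\Psi(I,B)\le-\Delta+C\theta^2$.
\item[(c)] If $\Delta\le1$, then $(v-1)^2\le C\Delta$ and $\langle\hat s,(I-B)^2(I+B)^{-1}\hat s\rangle\le C\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Jensen's inequality gives $\gamma\le v/(1+v)$. Hence $e^{-\Delta}\le2\sqrt v/(1+v)\le1$, which proves $\Delta\ge0$ and the first bound in (c). The second quantity in (c) equals
$$
1+v-4\gamma=(1-\sqrt v)^2+2\sqrt v\,(1-e^{-\Delta})\le C\Delta .
$$
Let $z=B\hat s/\sqrt v$. Then $1-\langle z,(I+B)^{-1}z\rangle=\gamma/v$, so
$$
I+B-zz^T\succeq(\gamma/v)(I+B),\qquad\det(I+B-zz^T)=(\gamma/v)\det(I+B).
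$$
This completes (a). Since $B-zz^T\succeq0$, adding $yy^T/\langle y,s\rangle$ multiplies the last determinant by at most $1+\|y\|^2/\langle y,s\rangle$. Also $\det B_+/\det B=\nu/v$, where $\nu=\langle y,s\rangle/\|s\|^2$. Therefore
$$
\Psi(I,B_+)-\Psi(I,B)\le-\Delta+\ln\frac{1+\|y\|^2/\langle y,s\rangle}{2\sqrt\nu}.
$$
In (b) we have $|\nu-1|\le\theta$ and $\|y\|^2/\langle y,s\rangle\le\nu+2\theta^2$, so the logarithm is at most $C\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-bfgs}]
Assume that the method does not terminate and that $\varphi(\bx)=0$. In this proof, constants may depend on everything except the indices $i$ and $n$. The matrices $A_j=A_j(\bx)$ are Hessians of Gaussian smoothings of $\varphi$. They are therefore symmetric and positive semidefinite, and their nonsingular limit is positive definite. It follows that $\{\varphi\le\varphi(x_0)\}$ is compact, and that on this set
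\begin{equation}\label{equiv}
\varphi(x)\asymp\|x-\bx\|^2\asymp\|\nabla\varphi(x)\|^2 .
\end{equation}

\emph{Step 1: convergence.} This step is Powell's argument \cite{Pow}. Put $t_i=\|g_i\|^2/\langle g_i,B_i^{-1}g_i\rangle$. By convexity, $\|y_i\|^2/\langle y_i,s_i\rangle$ is at most the Lipschitz constant of the gradient. The update formula, \eqref{wolfe}, and \eqref{equiv} give
\begin{equation}\label{powell}
{\rm tr}\,B_n+\sum_{i<n}t_i\le Cn,\qquad
\frac{\det B_{i+1}}{\det B_i}\ge\frac{1-c_2}{\alpha_i},\qquad
\varphi(x_{i+1})\le\Big(1-\frac{\alpha_i}{Ct_i}\Big)\varphi(x_i).
\end{equation}
The first two bounds imply $\prod_{i<n}(\alpha_i/t_i)\ge C^{-n}$. Hence $\sum_{i<n}\alpha_i/t_i\ge n/C$, and the third bound gives $x_n\to\bx$. It also gives $\alpha_i\le Ct_i\le Cn$ for $i<n$.

Define the nondecreasing integers $j_i$ by $4^{-j_i-1}<\varphi(x_i)\le4^{-j_i}$. After discarding finitely many iterations, we may assume that $j_0\ge0$ and that $I/C\preceq A_j\preceq CI$ for all $j\ge j_0$. Fix a large $n$. If $j_n\ge n\log n$, then $\|x_n-\bx\|\le Cn^{-n}$, which is better than claimed. So assume $j_n<n\log n$, and put $T=n^{2/(3d+8)}$.

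\emph{Step 2: classification of the iterations.} For $A=A_{j_i}$, the inequality $B_{i+1}\preceq B_i+y_iy_i^T/\langle y_i,s_i\rangle$ and \eqref{powell} give
\begin{equation}\label{psi-crude}
\Psi(A,B_{i+1})-\Psi(A,B_i)\le C+\tfrac12\ln\alpha_i\le C\ln n,\qquad i<n .
\end{equation}
Fix $\alpha_*>0$ such that the middle expression is at most $-1$ when $\alpha_i<\alpha_*$, and call such iterations \emph{short}. Call an iteration $i<n$ \emph{controlled} if it is not short and $t_i\le T$. By \eqref{powell}, at most $Cn/T$ iterations have $t_i>T$.

A controlled iteration multiplies $\varphi$ by at most $1-1/(CT)$. So at most $CT$ controlled iterations share a value of $j_i$. Put $\theta_i=T\omega_{j_i}(\bx)^{2/(d+2)}$. By H\"older's inequality, $D(\bx)<\infty$, and the choice of $T$,
\begin{equation}\label{theta-sum}
\sum_{i\ {\rm controlled}}\theta_i^2\le T^2n^{d/(d+2)}(CT)^{2/(d+2)}\le Cn/T .
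\end{equation}
In a controlled iteration, $\|g_i\|\le t_i\|u_i\|\le T\|u_i\|$. Since $2^{-j_i}\asymp\|g_i\|$, Lemma \ref{lem-flat}(b) shows that, for any fixed $M$,
\begin{equation}\label{secant}
\|\nabla\varphi(z)-g_i-A_{j_i}(z-x_i)\|\le C\theta_i\|u_i\|\qquad\hbox{if }\|z-\bx\|\le M2^{-j_i}.
\end{equation}
By \eqref{equiv}, this applies to $z=x_{i+1}$. As $\alpha_i\ge\alpha_*$, it gives $\|y_i-A_{j_i}s_i\|\le C\theta_i\|s_i\|$.

\emph{Step 3: the potential.} The BFGS update and \eqref{wolfe} are invariant under linear changes of variables. When we examine iteration $i$, we use the variables $A_{j_i}^{1/2}x$. This turns $A_{j_i}$ into $I$ and changes norms by bounded factors. Let $v_i$, $\gamma_i$, and $\Delta_i$ be the quantities of Lemma \ref{lem-update} in these variables. They depend on the direction $u_i$ but not on $\alpha_i$.

Let $\theta_*$ and $\Delta_*$ be small positive constants. Call a controlled iteration \emph{accurate} if $\theta_i\le\theta_*$. By \eqref{theta-sum}, at most $Cn/T$ iterations are neither short nor accurate. We now sum the increments of $\Psi(A_{j_i},B_i)\ge0$ over $i<n$. The changes of the first argument contribute at most
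$$
C\sum_{j_0\le j<j_n}\|A_j-A_{j+1}\|\le C\sqrt{j_nD(\bx)}\le C\sqrt{n\log n}.
$$
For the changes of the second argument, we use Lemma \ref{lem-update}(b) in the accurate iterations and \eqref{psi-crude} in the others. Since $T\le\sqrt n$, the result is
\begin{equation}\label{delta-sum}
\#\{\hbox{short iterations}\}+\sum_{i\ {\rm accurate}}\Delta_i\le\frac{Cn\ln n}{T}.
\end{equation}
Call an accurate iteration \emph{good} if $\Delta_i\le\Delta_*$. All but $Cn\ln n/T$ of the first $n$ iterations are good.

\emph{Step 4: progress in a good iteration.} We continue in the variables with $A_{j_i}=I$. For small $\Delta_*$, Lemma \ref{lem-update}(c) gives $v_i\in[1/2,2]$. Since $\langle g_i,u_i\rangle=-v_i\|u_i\|^2$, we have $\|u_i\|\le2\|g_i\|$. So \eqref{secant} applies on the segment from $x_i$ to $x_i+u_i$, with $M$ independent of $\theta_*$ and $\Delta_*$. It yields
$$
\varphi(x_i+u_i)-\varphi(x_i)=\big(\tfrac12-v_i+O(\theta_i)\big)\|u_i\|^2,\qquad
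\langle\nabla\varphi(x_i+u_i),u_i\rangle=\big(1-v_i+O(\theta_i)\big)\|u_i\|^2 .
$$
As $c_1<1/2$ and $(v_i-1)^2\le C\Delta_*$, the unit step satisfies \eqref{wolfe} if $\theta_*$ and $\Delta_*$ are small enough. Hence $\alpha_i=1$ and
$$
\|g_{i+1}-(I-B_i)u_i\|\le C\theta_i\|u_i\| .
$$
The ratio $\gamma_i/v_i=e^{-\Delta_i}/(2\sqrt{v_i})$ is bounded below. Parts (a) and (c) of Lemma \ref{lem-update} therefore give
$$
\langle g_{i+1},(I+B_{i+1})^{-1}g_{i+1}\rangle\le C(\Delta_i+\theta_i^2)\|u_i\|^2 .
$$
By Jensen's inequality and $g_i=-B_iu_i$, we also have $\langle g_i,(I+B_i)^{-1}g_i\rangle\ge v_i^2\|u_i\|^2/(1+v_i)\ge\|u_i\|^2/6$.

\emph{Step 5: conclusion.} In the original variables, put $\lambda_i=\langle g_i,(I+B_i)^{-1}g_i\rangle$. The matrices $I+B$ and $A_{j_i}+B$ are comparable uniformly in $B\succ0$. So Step 4 shows that $\lambda_{i+1}\le C(\Delta_i+\theta_i^2)\lambda_i$ in each good iteration. By \eqref{powell}, $\|g_i\|^2/(Cn)\le\lambda_i\le\|g_i\|^2$ for $i\le n$. By \eqref{equiv}, $\|g_{i+1}\|\le C\|g_i\|$. Hence $\lambda_{i+1}\le Cn\lambda_i$ in every iteration.

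Let $m\ge n-Cn\ln n/T$ be the number of good iterations. The inequality of arithmetic and geometric means, \eqref{theta-sum}, and \eqref{delta-sum} give
$$
\|x_n-\bx\|^2\le Cn\lambda_n\le(Cn)^{n-m+1}\Big(\frac{Cn\ln n}{mT}\Big)^m=T^{-(1-o(1))n}.
$$
This is the stated rate. The last assertion follows from Corollary \ref{cor-generic}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Joint graphical models with an arbitrary regularizer}

The Douglas--Rachford residual of \eqref{model} is
$$
R_S(V):=\Prox_{\cP}(V)-\Prox_f\big(2\Prox_{\cP}(V)-V\big),\qquad V\in\Z .
$$
By \eqref{DR}, it is firmly nonexpansive. One evaluation takes one value of $\Prox_{\cP}$ and $K$ eigenvalue decompositions. We also consider the PPA subproblem of \cite[section 4.1]{ZZST} with center $(\Omega_t,\Theta_t)$ and parameter $\sigma>0$:
\begin{equation}\label{sub}
\min_{\Omega,\Theta}\Big\{f(\Omega)+\cP(\Theta)+\frac1{2\sigma}\|(\Omega,\Theta)-(\Omega_t,\Theta_t)\|^2\ \Big|\ \Omega=\Theta\Big\}.
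\end{equation}
Its concave dual objective $\Upsilon_t$ has the Lipschitz gradient
$$
\nabla\Upsilon_t(X)=\Prox_{\sigma f}(\Omega_t-\sigma X)-\Prox_{\sigma\cP}(\Theta_t+\sigma X).
$$

\begin{theorem}\label{th-graph}
Let $\cP$ be any proper closed convex function whose domain meets $\Z_{++}$.
\begin{itemize}[topsep=1pt,itemsep=0pt,leftmargin=5ex]
\item[(a)] For almost every $S\in\Z$ for which \eqref{model} has a solution $\overline\Theta$, Algorithm \ref{alg} applied to $R_S$ almost surely finds $V$ with $\|\Prox_{\cP}(V)-\overline\Theta\|\le\eps$ within $(2+o(1))\cL(\eps)$ evaluations.
\item[(b)] For each $\sigma>0$ there is a null set $\mathcal N\subset\Z$ such that the conclusion of Theorem \ref{th-bfgs} holds for $\varphi=-\Upsilon_t$, with $d=Kp(p+1)/2$, whenever $\Omega_t+\Theta_t-\sigma S\notin\mathcal N$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The optimality condition is $\overline\Theta^{-1}-S\in\partial\cP(\overline\Theta)$. So $\overline V=\overline\Theta+\overline\Theta^{-1}-S$ satisfies $\Prox_{\cP}(\overline V)=\overline\Theta$ and $R_S(\overline V)=0$. It also solves
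$$
\Prox_{\cP}(V)+\Prox_{\cP}(V)^{-1}-V=S .
$$
The left side does not involve $S$ and is locally Lipschitz on the open set $\{V\,|\,\Prox_{\cP}(V)\in\Z_{++}\}$. By Lemma \ref{lem-sard} and Corollary \ref{cor-generic}, $\overline V$ is a flat point of $\Prox_{\cP}$ for almost every $S$. By Lemma \ref{lem-flat}(c) and Proposition \ref{prop-logdet}, it is then a flat point of $R_S$. Let $\mathcal W$ and $\mathcal Q$ be the derivatives of $\Prox_{\cP}$ and $\Prox_f$ at the relevant points. By \eqref{DR},
$$
R_S'(\overline V)=\tfrac12\big(I-(2\mathcal Q-I)(2\mathcal W-I)\big).
$$
This is nonsingular, because $\|2\mathcal Q-I\|_2<1$ and $\|2\mathcal W-I\|_2\le1$. Theorem \ref{th-upper} and \eqref{local} now give (a).

(b) Problem \eqref{sub} is feasible and strongly convex, so it has a solution $\Omega=\Theta=\Theta_+\in\Z_{++}$. Put $\overline X=(\Omega_t-\Theta_+)/\sigma-\nabla f(\Theta_+)$ and $\overline V=\Theta_t+\sigma\overline X$. The optimality condition gives $\Prox_{\sigma\cP}(\overline V)=\Theta_+$ and $\nabla\Upsilon_t(\overline X)=0$. Moreover, $\overline V$ solves
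$$
V+\Prox_{\sigma\cP}(V)-\sigma\Prox_{\sigma\cP}(V)^{-1}=\Omega_t+\Theta_t-\sigma S .
$$
As in (a), if the right side avoids a null set, then $\overline V$ is a flat point of $\Prox_{\sigma\cP}$, and $\overline X$ is a flat point of $\nabla\Upsilon_t$. The derivative of $-\nabla\Upsilon_t$ there is the sum of a monotone operator and a positive definite one. So $\overline X$ is a regular zero, and Theorem \ref{th-bfgs} applies.
\end{proof}

If each class has at least $p$ independent observations from a nondegenerate Gaussian distribution, and the classes are independent, then $S$ has a density. The exceptional set in (a) then has probability zero. With fewer observations, $S$ lies in a null set, and (a) gives no information. Part (b) applies to every $S$ with probability one if $\Theta_t$ receives a random perturbation that has a density. Such a perturbation moves the solution of \eqref{sub} by at most its own norm. Summable perturbations are therefore covered by the error criterion (A) of \cite{Roc}, under which the PPA converges. Part (b) concerns each subproblem separately and does not bound the total work of the PPA.

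\subsection{Sums of two maximal monotone operators}

Smoothness of one of the two terms is not needed if both a tilt and a shift are regarded as data.

\begin{corollary}
Let $T_1$ and $T_2$ be maximal monotone on $\R^d$. For almost every $(b,c)$ for which $b\in T_1(x)+T_2(x+c)$ has a solution, Algorithm \ref{alg} almost surely yields a point within distance $\eps$ of a solution using at most $(2+o(1))\cL(\eps)$ evaluations of each of $J_{T_1}$ and $J_{T_2}$.
\end{corollary}
\begin{proof}
For $e\in\R^d$, put $G_e(v)=J_{T_2}(v)-J_{T_1}(2J_{T_2}(v)-v+e)$. This mapping is firmly nonexpansive by \eqref{DR}. If $y\in T_2(x+c)$ and $b-y\in T_1(x)$, then $v=x+c+y$ solves $G_{b-c}(v)=c$. Conversely, any solution $v$ gives a solution $x=J_{T_2}(v)-c$ of the inclusion.

The set of pairs $(e,c)$ for which $G_e-c$ has a zero that is not regular is a projection of a Borel set, and so is Lebesgue measurable. Its section at each $e$ is null by Corollary \ref{cor-generic}. Hence the set is null, and so is the corresponding set of pairs $(b,c)$. Apply Theorem \ref{th-upper} and \eqref{local} to $G_{b-c}-c$.
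\end{proof}

\section{Concluding remarks}\label{sec:end}

Outside a null set of right-hand sides, every solvable firmly nonexpansive equation in finite dimensions can be solved superlinearly from function values. The optimal number of evaluations on this class is $(2+o(1))\cL(\eps)$, and the leading term depends neither on the dimension nor on the conditioning. For joint graphical models, superlinear convergence for almost all data thus requires no structure of the regularizer. Structure such as the strong semismoothness used in \cite{ZZST} remains valuable, since it gives an order of convergence above one, which Theorem \ref{th-lower} rules out for general equations.

The lower bound concerns the class \eqref{eqn}; we have not proved it for the particular loss in \eqref{model}. The parameters \eqref{param} were chosen for the proofs and make the chord steps start very late, and we make no claim about the practical speed of Algorithm \ref{alg}. Finally, we do not know whether the exponent $1/(3d+8)$ for BFGS can be replaced by a constant independent of $d$.

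\end{document}
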